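\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Unified Decomposition for Discrete Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Karjol, Kashyap, Gopalan and Prathosh that one architecture, with prescribed selection matrices, expresses every function invariant to a locally symmetric, cyclic or dihedral group. We give a short proof that treats the three families together and uses no auxiliary theorem. A comparison of norms recovers the coordinates that the group fixes. The remaining coordinates are recovered up to the group action, because a walk on a cycle that repeats no vertex cannot turn around. The argument needs no regularity of the function and extends to all products of these groups on disjoint index sets.
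\end{abstract}

\section{Introduction}

A learner that does not know the symmetry of its target needs a model that can express every candidate. \citet{karjol2024} proposed such a model for three families of permutation groups. A matrix $M_1$ selects coordinates, a fixed map $\rho$ lists all ordered pairs, and a matrix $M_2$ keeps some of these pairs. A function $\phi$ then reads the kept pairs without regard to their order, together with the residual $(I-M_1)x$. Their main result (Theorem 3 of that paper) specifies, for each group, matrices $M_1,M_2$ with which the model expresses every invariant function.

The original proof, which is the only one we know of, has two layers. The first consists of separate decomposition theorems for the cyclic and dihedral groups (their Theorems 1 and 7). Each shows that a pair map is injective, that it is equivariant, which row permutations stay in its image, and that it induces an injection on orbits. The dihedral theorem requires rebuilding a matrix of pairs row by row in two cases. The second layer, written out for the cyclic case, transfers these results to the full model. It invokes the sum decomposition of \citet{zaheer2017} twice and a variant from \citet{karjol2023} once.

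We instead define $\phi$ directly for the full model and check that the definition is consistent. That check is the entire proof.

\subsection{Contributions}
\begin{itemize}
\item We prove all three parts of the theorem, with the prescribed matrices, by one elementary argument (Theorem~\ref{thm:main}). It dispenses with the subgroup-specific theorems, their injectivity and equivariance steps, and all sum decompositions.
\item We apply the same argument to product groups, without the restrictions on the factors imposed in the original paper (Theorem~\ref{thm:product}).
\end{itemize}

\subsection{Related Work}

\subsubsection{Group Invariance}
It is a standard principle that invariant functions factor through any map that tells orbits apart. \citet{dym2022} develop it for learning, and \citet{blumsmith2024} use it outside an exceptional set of measure zero. Our definition of $\phi$ is an instance of this principle.

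\subsubsection{Discrete Groups}
The cyclic and dihedral groups are the automorphism groups of the directed and the undirected cycle. The last lines of our proof are the classical argument for this fact. More recently, \citet{goel2026} obtained subgroup equivariance in a different architecture by supplying a graph with the desired automorphism group. Part of their analysis also assumes distinct node features.

\subsubsection{Automatic Symmetry Discovery}
\citet{karjol2023} introduced a model built from a linear map and an invariant network, which already contains a residual block. The closest work to ours is \citet{karjol2024}. The theorem is theirs, and their Theorems 1 and 7 already define $\phi$ orbit by orbit and follow overlapping pairs around a cycle. What we add is the reduction of the full model to the single condition \eqref{eq:steps} below, and the norm identity that handles its residual block.

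\section{Proposed Method}

\subsection{Mathematical Preliminaries}

Fix $\cI=\{i_1<\dots<i_k\}\subseteq[n]$ with $k\ge2$. We identify $[k]$ with the integers modulo $k$, so that $i_{u+k}=i_u$, and write $\tau(u)\in[k]$ for the residue of $u+1$.

\begin{definition}
For a permutation $h$ of $[k]$ and $x\in\R^n$, let $h\cdot x$ have coordinates $(h\cdot x)_{i_u}=x_{i_{h(u)}}$ for $u\in[k]$, and $(h\cdot x)_j=x_j$ for $j\notin\cI$.
\begin{itemize}
\item The locally symmetric group $S_\cI$ is given by all permutations $h$.
\item The locally cyclic group $\Z_\cI$ is given by the rotations $h(u)=c+u$.
\item The locally dihedral group $D_\cI$ is given by the rotations and the reflections $h(u)=c-u$.
\end{itemize}
A function $\psi$ is \emph{$G$-invariant} if $\psi(h\cdot x)=\psi(x)$ for all $h\in G$ and all $x$ in its domain.
\end{definition}

\begin{definition}
Fix any enumeration $p:[n]^2\to[n^2]$ of the ordered pairs. For $z\in\R^n$, let $\rho(z)$ be the $n^2\times2$ matrix whose row $p(u,v)$ is $(z_u,z_v)$.
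\end{definition}

\subsection{Problem statement}

As in \citet{karjol2024}, inputs lie in $X=[0,1]^n\setminus E$, where $E$ is the set of vectors with a repeated coordinate. For matrices $M_1\in\R^{n\times n}$ and $M_2\in\R^{n^2\times n^2}$, put
\[
F(x)=\begin{bmatrix} M_2\,\rho(M_1x)\\[2pt] (I-M_1)\,[\,x\quad\mathbf 0\,]\end{bmatrix}\in\R^{n(n+1)\times2}.
\]
We call the first $n^2$ rows the \emph{upper block} and the last $n$ rows the \emph{lower block}. Write $Z\sim Z'$ if two matrices of this size differ only by a permutation of the rows of the upper block. A function $\phi:\R^{n(n+1)\times2}\to\R$ is \emph{$S_{n^2}$-invariant} if it is constant on each class of $\sim$.

The task is to write a given invariant function on $X$ as $\phi\circ F$, with $\phi$ being $S_{n^2}$-invariant and with $M_1,M_2$ prescribed by the group.

\subsection{Proposed proof}

The following is Theorem 3 of \citet{karjol2024}. Appendix~\ref{app:conventions} matches our notation to theirs.

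\begin{theorem}[Unified decomposition]\label{thm:main}
Let $G$ be $S_\cI$, $\Z_\cI$ or $D_\cI$. For each $u\in[k]$, set $M_1[u,i_u]=1$ and
\begin{itemize}
\item[a)] if $G=S_\cI$, set $M_2[\,p(u,u),\,p(u,u)\,]=1$;
\item[b)] if $G=\Z_\cI$, set $M_2[\,u,\,p(u,\tau(u))\,]=1$;
\item[c)] if $G=D_\cI$, set $M_2[\,u,\,p(u,\tau(u))\,]=M_2[\,k+u,\,p(\tau(u),u)\,]=1$.
\end{itemize}
Let all other entries be zero. Then for every $G$-invariant $\psi:X\to\R$ there is an $S_{n^2}$-invariant $\phi$ such that $\psi=\phi\circ F$ on $X$.
\end{theorem}

\begin{proof}
Put $\phi(Z)=\psi(x)$ if $Z\sim F(x)$ for some $x\in X$, and $\phi(Z)=0$ otherwise. This $\phi$ has both required properties provided it is well defined. So let $x,y\in X$ satisfy $F(x)\sim F(y)$. It suffices to show that $y=h\cdot x$ for some $h\in G$.

\textbf{Step 1 (lower block).} The lower blocks are equal, so $d=x-y$ satisfies $d=M_1d$. Hence
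\begin{equation}\label{eq:norm}
\|d\|^2=\|M_1d\|^2=\sum_{i\in\cI}d_i^2,
\end{equation}
and $x$ and $y$ agree outside $\cI$.

\textbf{Step 2 (upper block).} Let $T$ be $\{0\}$, $\{1\}$ or $\{1,-1\}$ in cases a), b) and c) respectively. Apart from a fixed number of zero rows, the upper block of $F(x)$ consists of the pairs
\begin{equation}\label{eq:pairs}
(x_{i_u},\,x_{i_{u+t}}),\qquad u\in[k],\ t\in T.
\end{equation}
Thus every pair $(y_{i_u},y_{i_{u+t}})$ with $t\in T$ occurs in \eqref{eq:pairs}. Since neither $x$ nor $y$ has a repeated coordinate, the first entries give $y_{i_u}=x_{i_{h(u)}}$ for a permutation $h$ of $[k]$, and the second entries then give
\begin{equation}\label{eq:steps}
h(u+t)-h(u)\in T \pmod k\qquad\text{for all } u\in[k],\ t\in T.
\end{equation}
By Step 1, $y=h\cdot x$. In case a), every $h$ is in $G$. In case b), each step of the walk $h(1),\dots,h(k)$ is $+1$, so $h$ is a rotation. In case c), each step is $\pm1$, and consecutive steps cannot cancel because $h$ is injective. All steps are therefore equal, so $h$ is a rotation or a reflection.
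\end{proof}

\begin{remark}
We never need the converse implication, that $y=h\cdot x$ with $h\in G$ gives $F(y)\sim F(x)$. This is why equivariance plays no part. For the prescribed $M_1$ the converse can in fact fail (Appendix~\ref{app:illustration}).
\end{remark}

The argument carries over to several groups acting on disjoint sets of coordinates.

\begin{theorem}[Product groups]\label{thm:product}
Let $\cI_1,\dots,\cI_L\subseteq[n]$ be disjoint sets of size at least two. Let $G=G_1\times\dots\times G_L$ with $G_j\in\{S_{\cI_j},\Z_{\cI_j},D_{\cI_j}\}$. There are $0/1$ matrices $M_1,M_2$, depending only on $G$, such that every $G$-invariant $\psi:X\to\R$ equals $\phi\circ F$ for some $S_{n^2}$-invariant $\phi$.
\end{theorem}

The idea is to list the pairs of the $j$th factor $j$ times, so that multiplicity identifies the factor. The complete proof is in Appendix~\ref{app:product}. When the sets partition $[n]$, the lower block vanishes. We then obtain, on $X$, a decomposition of the form in Theorem 4 of \citet{karjol2024}, while allowing isomorphic factors and any number of symmetric factors.

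\section{Discussion}

Two further properties considered in the original paper are quick consequences of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Canonical form:}
Adapting the power sums of \citet{zaheer2017} to pairs in the usual way, let $\eta(a,b)=\big((a+b\sqrt{-1})^m\big)_{m=1}^{n^2}$. By Newton's identities, the sum of $\eta$ over the rows of the upper block determines those rows as a multiset. Since $\eta(0,0)=0$, there is a function $\mu$ with
\[
\psi(x)=\mu\Big(\sum_{u\in[k]}\sum_{t\in T}\eta(x_{i_u},x_{i_{u+t}}),\ (I-M_1)x\Big),\qquad x\in X.
\]
The sum decomposition, an ingredient of the original proof, thus becomes a corollary.

\medskip\noindent\textbf{Regularity:}
The map $F$ of Theorem~\ref{thm:main} is linear on $\R^n$. If $F(x)=0$, the upper block gives $M_1x=0$ and the lower block then gives $x=0$. So $F$ has a linear left inverse $\Lambda$, and $\phi=\psi\circ\Lambda$ on $F(X)$. On this set, $\phi$ is continuous or smooth whenever $\psi$ is. This is the argument of Theorem 2 of \citet{karjol2024}, applied to the full model.

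\subsection{Limitations and Conclusion}

The unified decomposition follows from the two relations \eqref{eq:norm} and \eqref{eq:steps}. Like the original statement, Theorem~\ref{thm:main} concerns exact representation on $X$. It asserts neither global regularity of $\phi$ nor any guarantee about training. The restriction to $X$ cannot be dropped, even for cyclic groups (Appendix~\ref{app:E}).

\appendix
\section*{Supplementary Materials}

Nothing below is used in the proof of Theorem~\ref{thm:main}.

\section{Illustration}\label{app:illustration}

We take the example of \citet{karjol2024}, with $n=4$, $\cI=\{1,2,4\}$ and $G=\Z_\cI$. Here $M_1x=(x_1,x_2,x_4,0)^\top$. The upper block consists of $(x_1,x_2)$, $(x_2,x_4)$, $(x_4,x_1)$ and thirteen zero rows. In any order, these rows determine $(x_1,x_2,x_4)$ up to rotation. The lower block carries
\[
(I-M_1)x=(0,\ 0,\ x_3-x_4,\ x_4)^\top .
\]
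It determines $x_3$, as Step 1 asserts. It also reveals $x_4$, so a nontrivial rotation of $x$ changes the class of $F(x)$.

\section{Complete Proofs and Additional Theoretical Results}

\subsection{Conventions in the Original Statement}\label{app:conventions}

\begin{itemize}
\item \citet{karjol2024} describe $M_2$ by the contents of the rows that it selects from $\rho(M_1x)$. As $M_2$ is a fixed matrix, these descriptions are identities in $x$. For $u,v\in[k]$, the row identically equal to $(x_{i_u},x_{i_v})$ is row $p(u,v)$. This gives the entries in Theorem~\ref{thm:main}.

\item They leave the row order of $\rho$ unspecified, but in case a) they place the selected rows among the first $k^2$. This holds for every $k$ if $p$ lists the pairs $(u,v)$ by increasing $\max(u,v)$. Our proof works for this and every other $p$.

\item They write the domain of $\phi$ as $[0,1]^{n(n+1)\times2}$, although the lower block can have negative entries. Our $\phi$ is defined on all real matrices of that size.

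\item Their appendix computes with $M_1$ as the diagonal projection onto the coordinates in $\cI$, whereas their statement prescribes the $M_1$ used above. Our proof covers that variant too. Replace $p(u,v)$ by $p(i_u,i_v)$ in the definition of $M_2$; then \eqref{eq:norm} and \eqref{eq:pairs} are unchanged.
\end{itemize}

\subsection{Exclusion of the Set $E$}\label{app:E}

\citet{karjol2024} show that repeated coordinates must be excluded in the dihedral case. They must be excluded in the cyclic case as well. Let $n=k\ge5$, and consider
\[
x=(0,1,0,\tfrac12,0,\dots,0),\qquad y=(0,\tfrac12,0,1,0,\dots,0).
\]
For both vectors, the cyclically consecutive pairs are $(0,1)$, $(1,0)$, $(0,\frac12)$, $(\frac12,0)$ and $k-4$ copies of $(0,0)$. The lower blocks vanish, so $F(x)\sim F(y)$. However, the cyclically invariant polynomial $\sum_{u\in[k]}z_uz_{u+2}^2$ equals $\frac14$ at $x$ and $\frac12$ at $y$. This is the non-uniqueness of Eulerian tours familiar from sequence reconstruction \citep{pevzner1989}.

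Consequently their auxiliary Theorem 1, which is stated on the whole cube, fails there for $k\ge5$. Their main theorem is stated on $X$ and is unaffected.

\subsection{Proof of Theorem~\ref{thm:product}}\label{app:product}

\begin{proof}
Let $M_1$ be the matrix of Theorem~\ref{thm:main} for $\cI=\bigcup_j\cI_j$. Let $R_j(x)$ be the list \eqref{eq:pairs} formed for $\cI_j$ and $G_j$. If $|\cI_j|=2$, the three groups coincide and we take $T=\{0\}$. With this choice, for $x\in X$ no pair occurs twice in $R_1(x),\dots,R_L(x)$.

Each of these pairs is a row of $\rho(M_1x)$ at a position independent of $x$. Let $M_2$ be the $0/1$ matrix that outputs $j$ copies of $R_j(x)$ for each $j$, followed by zero rows. There is room for this because $L\le n/2$ gives
\[
\sum_{j=1}^L j\,|R_j(x)|\le L\sum_{j=1}^L2|\cI_j|\le2Ln\le n^2 .
\]

Suppose that $x,y\in X$ and $F(x)\sim F(y)$. By Step 1, $x$ and $y$ agree outside $\cI$. After the fixed number of padding rows is removed, $R_j$ consists of the rows of multiplicity exactly $j$. Hence $R_j(x)$ and $R_j(y)$ contain the same pairs. By Step 2, the coordinates of $y$ in $\cI_j$ are obtained from those of $x$ by an element of $G_j$. So $y$ lies in the $G$-orbit of $x$, and $\phi$ can be defined as in the proof of Theorem~\ref{thm:main}.
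\end{proof}

\end{document}
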